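# Sharp quantitative stability for a class of multi-stage stochastic linear variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $T$-stage stochastic linear variational inequalities with a box-constrained first stage and complementarity conditions in the later stages. A recursive $\mathbb P$-matrix condition makes the recourse unique. For compact families of matrices it is also necessary for uniqueness on all scenario trees. Under this condition, polynomial growth of the data and a moment bound, we estimate the perturbation of the first stage solution set through a growth function, without any monotonicity. The estimate holds in total variation and, for Lipschitz data, in the nested distance. For $T=2$ it doubles the exponents in the stability theorems of Jiang, Chen and Chen, and the new exponents are optimal. The constant can grow exponentially with $T$. If the intermediate stages satisfy a strong monotonicity condition with angle parameter $\rho\in(0,1)$, we obtain a second estimate whose constant does not depend on $T$. For bounded data it bounds the residual norm with Hölder exponent exactly $\rho$, and no larger exponent is possible.

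**Keywords** multi-stage stochastic variational inequality · quantitative stability · $\mathbb P$-matrix · total variation · nested distance

## 1 Introduction

Let $T\ge2$. The subject of this paper is the problem

$$
\begin{cases}
0\in Ax+\mathbb E_P[B(\xi)y(\xi)]+q_1+\mathcal N_{[l,u]}(x),\\
0\le y_t(\xi)\perp \mathbb E_P^t\big[(M(\xi)y(\xi)+N(\xi)x+q_2(\xi))_t\big]\ge0,\quad P\text{-a.s.},\ t=2,\dots,T.
\end{cases}\tag{1}
$$

Here $[l,u]\subset\mathbb R^n$ is a bounded box with normal cone $\mathcal N_{[l,u]}$, $P$ is a distribution on a Borel subset $\Xi$ of a Euclidean space, and $B,M,N,q_2$ are Borel mappings. Information is described by fixed $\sigma$-fields $\mathcal F_2\subseteq\dots\subseteq\mathcal F_T$, the last being the Borel $\sigma$-field of $\Xi$. We write $\mathbb E_P^t$ for conditional expectation given $\mathcal F_t$, with $\mathbb E_P^T$ the identity. The recourse $y=(y_2,\dots,y_T)$ is square integrable and adapted, meaning that the vector $y_t$ is $\mathcal F_t$-measurable.

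For $T=2$, discrete approximations of such problems were analysed in [3,4]. Jiang, Chen and Chen [11] proved stability in total variation when $M(\xi)$ is a $\mathbb P$-matrix, and left the multi-stage case open. Fixed recourse was later treated under Fortet–Mourier metrics in [13]. Related estimates exist for stochastic generalized equations [14] and for differential models whose second stage is solved pathwise [2].

Multi-stage stochastic variational inequalities were introduced by Rockafellar and Wets [17], and their monotonicity and sample complexity were studied in [12]. For multi-stage stochastic programs there is a stability theory based on filtration and nested distances [10,16,19]. Problem (1) generally has no objective function, so that theory does not apply directly. We are not aware of a distributional stability estimate for (1) with $T>2$. The new difficulty is that the recourse itself depends on $P$.

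Suppose that the second line of (1) has a unique solution $y^P(x)$ for each $x$. As in [11], put

$$
\Phi_P(x)=Ax+\mathbb E_P[By^P(x)]+q_1,\qquad f_P(x)=\|x-\operatorname{mid}\{l,u,x-\Phi_P(x)\}\|^2,
$$

where $\operatorname{mid}\{l,u,\cdot\}$ is the projection onto the box. The first stage solution set $S(P)$ is the zero set of $f_P$. The growth function and its inverse are

$$
\psi_P(\tau)=\inf\{f_P(x):x\in[l,u],\ d(x,S(P))\ge\tau\},\qquad \psi_P^{-1}(a)=\sup\{\tau\ge0:\psi_P(\tau)\le a\}.
$$

Let $\delta$ be the total variation distance between $P$ and $Q$. For $T=2$, Theorems 1 and 2 of [11] state that

$$
S(Q)\subseteq S(P)+\psi_P^{-1}(L\delta^{\beta})\,\mathbb B. \tag{2}
$$

There $\beta=1$ if $\Xi$ is compact. For data of growth order $\alpha$, finite moments of order $2\alpha+1$ and small perturbations, $\beta=1/(2\alpha+1)$.

Our contributions are the following.

1. We identify the multi-stage counterpart of the $\mathbb P$-matrix hypothesis (Assumption 1, Propositions 1 and 2).
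2. Under this hypothesis, with growth order $\alpha$ and bounded moments of any order $r>2\alpha$, we prove (2) for every $T$ with $\delta^{2\beta}$ in place of $\delta^\beta$, where $\beta=1-2\alpha/r$ (Theorem 1). No smallness condition is needed. For Lipschitz data, $\delta$ may be the nested distance.
3. Under an additional angle condition with parameter $\rho$ (Assumption 4), we obtain $\delta^{2\min\{\beta,\rho\}}$ with a constant independent of $T$ (Theorem 2). If $\beta=\rho$, we obtain every smaller exponent.
4. Neither $\beta$ nor $\rho$ can be increased (Proposition 4 and Theorem 3).

The doubling of the exponent for $T=2$ is elementary. The main work lies in the passage to $T>2$ and in attaining the endpoint $\rho$.

We write $\|\cdot\|$ for Euclidean and induced norms, $\mathbb B$ for the closed unit ball, $a\circ b$ for the componentwise product, and $R=\max_{x\in[l,u]}\|x\|$. For a random vector $X$, $\|X\|_p$ is the $L^p$ norm and

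$$
[X]_p=\sup_{\lambda>0}\lambda\Pr(\|X\|>\lambda)^{1/p},\qquad [X]_\infty=\|X\|_\infty .
$$

The conjugate exponent of $p$ is $p'$, and $\lesssim$ denotes inequality up to a constant factor. Recall that $\|X\|_k\lesssim[X]_p\le\|X\|_p$ for $k<p$, and that $[X+Y]_p\le2[X]_p+2[Y]_p$.

Section 2 contains the existence and stability results, Section 3 shows that the exponents are optimal, and Section 4 concludes.

## 2 Quantitative stability

### 2.1 Prerequisites

**Definition 1** The total variation metric is

$$
\mathbb D_{TV}(P,Q)=\sup_{|g|\le1}|\mathbb E_Pg-\mathbb E_Qg|=|P-Q|(\Xi).
$$

A coupling $\pi$ of $P$ and $Q$ is bicausal if, for all $t<T$ and all bounded Borel $g$,

$$
\mathbb E_\pi[g(\xi)\mid\mathcal F_t\otimes\mathcal F_t]=(\mathbb E^t_Pg)(\xi),\qquad
\mathbb E_\pi[g(\xi')\mid\mathcal F_t\otimes\mathcal F_t]=(\mathbb E^t_Qg)(\xi').
$$

With $d_1(\xi,\xi')=\min\{1,\|\xi-\xi'\|\}$, the nested distance $\mathbb D_N(P,Q)$ is the infimum of $\mathbb E_\pi d_1$ over bicausal couplings.

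This is the distance of Pflug and Pichler [16] with a truncated cost. For $T=2$ it is the Wasserstein distance of $d_1$, which metrizes weak convergence.

A square matrix $H$ is a $\mathbb P$-matrix if its principal minors are positive. By [7, Section 3.3], this is equivalent to each of the following properties:

- the problem $0\le v\perp Hv+b\ge0$ has exactly one solution for every $b$;
- $d\circ Hd\le0$ implies $d=0$.

For an index set $J$, let $H^{[J]}$ be $(H_{JJ})^{-1}$ padded with zeros to the size of $H$, with $H^{[\emptyset]}=0$.

Let $G$ have block rows and columns indexed by the stages $2,\dots,t$. The subscript $<$ collects the stages before the last one. If $G_{tt}$ is a $\mathbb P$-matrix, put $G/J=G_{<<}-G_{<t}G_{tt}^{[J]}G_{t<}$. Define recursively

$$
\mathcal M_T=\{M(\xi):\xi\in\Xi\},\qquad
\mathcal M_{t-1}=\overline{\operatorname{conv}}\{G/J:\ G\in\mathcal M_t,\ J\text{ a set of stage }t\text{ indices}\}. \tag{3}
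$$

**Assumption 1** There are $\kappa,C>0$ such that the following hold.

(i) For all $\xi$ and $J$, $M_{TT}(\xi)$ is a $\mathbb P$-matrix and $\|M_{TT}^{[J]}(\xi)\|\le1/\kappa$. The blocks $M_{<<}(\xi)$, $M_{<T}(\xi)$, $M_{T<}(\xi)$ have norm at most $C$.

(ii) For $t=T-1,\dots,2$ and every $G\in\mathcal M_t$, the block $G_{tt}$ is a $\mathbb P$-matrix.

By backward induction, each $\mathcal M_t$ with $t<T$ is then compact, and $G_{tt}^{[J]}$ is bounded on it.

**Remark 1** For $T=2$ only the condition on $M_{TT}=M$ remains, and this is the condition used in [11, Theorems 1 and 2]. Assumption 1 does not require monotonicity. For example, it holds for bounded block triangular matrices whose diagonal blocks are constant $\mathbb P$-matrices. For $T>2$ it does not suffice that every $M(\xi)$ be a $\mathbb P$-matrix, since conditional expectations can destroy this property: consider the mean of $\left(\begin{smallmatrix}1&4\\0&1\end{smallmatrix}\right)$ and its transpose.

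**Assumption 2** For some $\alpha\ge0$, with $w(\xi)=\max\{1,\|\xi\|\}^\alpha$, we have $\|\Lambda(\xi)\|\le Cw(\xi)$ on $\Xi$ for $\Lambda=B,N,q_2$.

If $\alpha>0$, fix $r>2\alpha$, let $\mathcal Q$ be the set of distributions with $\mathbb E\|\xi\|^r\le C$, and put $p_0=r/\alpha$. If $\alpha=0$, let $\mathcal Q$ consist of all distributions and put $p_0=\infty$. In both cases $\mathcal Q$ is convex and $\|w\|_{p_0}$ is bounded on $\mathcal Q$. We set

$$
\beta=1-2/p_0\in(0,1].
$$

The next assumption is used only for the nested distance.

**Assumption 3** For all $\xi,\xi'\in\Xi$ and $\Lambda=B,N,q_2$,

$$
\|M(\xi)-M(\xi')\|\le Cd_1(\xi,\xi'),\qquad \|\Lambda(\xi)-\Lambda(\xi')\|\le C\,(w(\xi)+w(\xi'))\,d_1(\xi,\xi').
$$

The following lemma is a form of the diagonal representation used by Chen and Xiang [5].

**Lemma 1** *Let $H$ be a $\mathbb P$-matrix and $d\circ(Hd+b)\le0$. Then $d=-Wb$, where $W$ is a convex combination of the matrices $H^{[J]}$ and a Borel function of $(H,d,b)$.*

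*Proof* Let $\Delta$ be diagonal with entries $\Delta_i=|d_i|/(|d_i|+|(Hd+b)_i|)$, where $0/0=0$. Then $(I-\Delta+\Delta H)d=-\Delta b$.

Row $i$ of $I-\Delta+\Delta H$ depends only on $\Delta_i$, and column $i$ of its adjugate does not depend on $\Delta_i$. Hence $\det(I-\Delta+\Delta H)$ and $\operatorname{adj}(I-\Delta+\Delta H)\Delta$ are affine in each $\Delta_i$. When $\Delta$ is the indicator of $J$, they equal $\det H_{JJ}$ and $(\det H_{JJ})H^{[J]}$, an empty determinant being $1$. Interpolation between these values gives

$$
W:=(I-\Delta+\Delta H)^{-1}\Delta=\frac{\sum_J\lambda_JH^{[J]}}{\sum_J\lambda_J},\qquad
\lambda_J=\det H_{JJ}\prod_{i\in J}\Delta_i\prod_{i\notin J}(1-\Delta_i).
$$

The $\lambda_J$ are nonnegative and have a positive sum. □

### 2.2 Existence of solutions

The next notion describes the difference of two recourse decisions.

**Definition 2** Consider a probability space with $\sigma$-fields $\mathcal G_2\subseteq\dots\subseteq\mathcal G_T$, the last being the whole $\sigma$-field, and a random matrix $M$ with values in $\mathcal M_T$. Square integrable random vectors $(D,e)$ form an *error pair* if $D$ is adapted and

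$$
D_t\circ\mathbb E^t[(MD+e)_t]\le0\quad\text{a.s.},\qquad t=2,\dots,T .
$$

Suppose that $y$ and $y'$ solve the second line of (1) with $Nx+q_2$ replaced by $c\in L^2$ and $c'\in L^2$. Then $(y,c)$ and $(y-y',c-c')$ are error pairs, by complementarity.

**Lemma 2** *Under Assumption 1, every error pair satisfies $\|D\|_p\lesssim\|e\|_p$ for $1\le p\le\infty$. The constant depends only on $\mathcal M_T$ and its block structure. For $T=2$ it is $1/\kappa$.*

*Proof* We construct, backwards in $t$, a random matrix $G^t\in\mathcal M_t$ and a random vector $e^t$ such that

$$
D_j\circ\mathbb E^j[(G^tD_{\le t}+e^t)_j]\le0,\qquad j\le t. \tag{4}
$$

Start with $G^T=M$ and $e^T=e$. Given (4), put $G=\mathbb E^tG^t$ and $\bar e=\mathbb E^te^t$. Then $G\in\mathcal M_t$ a.s.: this is trivial for $t=T$, and otherwise $\mathcal M_t$ is compact and convex. Since $D_{\le t}$ is $\mathcal G_t$-measurable, (4) also holds with $(G,\bar e)$. Lemma 1, applied to the case $j=t$, gives

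$$
D_t=-W(G_{t<}D_{<t}+\bar e_t),\qquad W\in\operatorname{conv}_J\{G_{tt}^{[J]}\}. \tag{5}
$$

For $t>2$, substituting (5) yields (4) at level $t-1$, with

$$
G^{t-1}=G_{<<}-G_{<t}WG_{t<}\in\mathcal M_{t-1},\qquad e^{t-1}=\bar e_<-G_{<t}W\bar e_t .
$$

The matrices $W$, $G_{<t}$ and $G_{t<}$ are uniformly bounded. Hence $\|e^t\|_p\lesssim\|e\|_p$ for all $t$. Forward induction in (5) now bounds $\|D_2\|_p,\dots,\|D_T\|_p$. □

**Proposition 1** *Let Assumptions 1 and 2 hold and $P\in\mathcal Q$. Then $y^P(x)$ exists and is unique for each $x$, $\Phi_P$ is Lipschitz continuous, and $S(P)$ is nonempty and compact.*

*Proof* Lemma 2 gives uniqueness and $\|y^P(x)-y^P(x')\|_2\lesssim\|N\|_2\|x-x'\|$. Once existence is shown, $\Phi_P$ is therefore Lipschitz, and the last assertion follows from Brouwer's theorem.

We prove existence by the method of continuity. Put $c=Nx+q_2$, and let $\mathcal Z$ be the Hilbert space of adapted square integrable $z=(z_2,\dots,z_{T-1})$. Let $v(z)$ be the pointwise solution of

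$$
0\le v\perp M_{TT}v+M_{T<}z+c_T\ge0 .
$$

It is measurable, being the first of the finitely many vectors $-M_{TT}^{[J]}(M_{T<}z+c_T)$ that solves this problem. By Lemma 1, $\|v(0)\|\le\|c\|/\kappa$ and $\|v(z)-v(z')\|\le(C/\kappa)\|z-z'\|$. Hence

$$
F(z)_t=\mathbb E_P^t[(M(z,v(z))+c)_t],\qquad t<T,
$$

defines a Lipschitz map on $\mathcal Z$. We seek a zero of $\Psi_1$, where

$$
\Psi_s(z)=(1-s)z+s\min\{z,F(z)\},\qquad 0\le s\le1 .
$$

Let $a=\Psi_s(z)-\Psi_s(z')$. Each component of $a$ lies between the corresponding components of $z-z'$ and $F(z)-F(z')$. Thus

$$
(z-z'-a)\circ(F(z)-F(z')-a)\le0 .
$$

It follows that $D=(z-z'-a,\ v(z)-v(z'))$ and $e=(M-I)(a,0)$ form an error pair. Lemma 2 gives $\|z-z'\|_2\lesssim\|a\|_2$, uniformly in $s$.

If $\Psi_s$ is onto, it therefore has a Lipschitz inverse, and $\Psi_{s'}(z)=b$ is equivalent to

$$
z=\Psi_s^{-1}\big(b-(s'-s)(\Psi_1-\Psi_0)(z)\big).
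$$

The right-hand side is a contraction when $|s'-s|$ is below a positive number independent of $s$. Since $\Psi_0$ is the identity, finitely many such steps show that $\Psi_1$ is onto. □

In particular, $\psi_P(\tau)>0$ for $\tau>0$, so $\psi_P^{-1}(a)\to0$ as $a\downarrow0$.

When $\mathcal M_T$ is compact, Assumption 1 says just that all the blocks $G_{tt}$ with $G\in\mathcal M_t$, $2\le t\le T$, are $\mathbb P$-matrices. This cannot be weakened.

**Proposition 2** *Let $\mathcal M_T$ be a compact set of matrices for which Assumption 1 fails. Then there are a finite scenario tree with scenario matrices in $\mathcal M_T$ and a right-hand side for which the second line of (1) has two solutions.*

*Proof* Let $t$ be the largest stage at which some block $G_{tt}$ is not a $\mathbb P$-matrix. Down to this stage, the convex hulls in (3) are hulls of compact sets, so the closure is redundant.

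We claim that each $G\in\mathcal M_j$, $j\ge t$, is realized by a finite tree rooted at stage $j$ in the following sense. Every deterministic $D_{\le j}$ has an adapted extension $D$ with

$$
\mathbb E[(MD)_{\le j}]=GD_{\le j},\qquad D_i\circ\mathbb E^i[(MD)_i]=0\quad(i>j).
$$

For $j=T$, take one scenario. Given a convex combination $\sum_k\lambda_k\,G^k/J_k\in\mathcal M_{j-1}$, attach the trees of the $G^k$ to a new root with probabilities $\lambda_k$. On branch $k$, put $D_j=-(G^k_{jj})^{[J_k]}G^k_{j<}D_{<j}$. This vector vanishes outside $J_k$, while $(G^kD_{\le j})_j$ vanishes on $J_k$. Also $(G^kD_{\le j})_<=(G^k/J_k)D_{<j}$. The claim follows by induction.

Now take $G\in\mathcal M_t$ and $d\ne0$ with $d\circ G_{tt}d\le0$. Extend $(0,\dots,0,d)$ to $D$ on the tree of $G$, and put $F_i=\mathbb E^i[(MD)_i]$. Then $D\circ F\le0$. With $N=0$ and $q_2=F^+-MD^+$, both $D^+$ and $D^-$ are solutions, with residuals $F^+$ and $F^-$. □

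### 2.3 Quantitative stability

Lemma 2 loses a constant factor at every stage. The following condition avoids this loss for a range of $p$.

**Assumption 4** There are $\gamma>0$ and $\rho\in(0,1)$ such that, for all $\xi$ and $J$,

$$
\|I-\gamma\,(M(\xi)/J)\|\le\sigma:=\sqrt{1-\rho^2}.
$$

If $\|I-\gamma G\|\le\sigma$, then $2\gamma\langle Gz,z\rangle\ge\rho^2\|z\|^2+\gamma^2\|Gz\|^2$. Together with the triangle inequality, this gives

$$
\langle Gz,z\rangle\ge\rho\|Gz\|\|z\|,\qquad \|Gz\|\ge\frac{1-\sigma}{\gamma}\|z\|. \tag{6}
$$

So $\rho$ is a lower bound for the cosine of Gustafson's operator angle [9].

**Remark 2** The condition $\|I-\gamma G\|\le\sigma$ is closed and convex, and it passes from $G$ to $G/J$. Indeed, for $v=-G_{tt}^{[J]}G_{t<}z$,

$$
\|z-\gamma(G/J)z\|^2+\|v\|^2\le\|(I-\gamma G)(z,v)\|^2\le\sigma^2(\|z\|^2+\|v\|^2).
$$

Hence Assumptions 1(i) and 4 imply Assumption 1(ii). If $\langle M(\xi)y,y\rangle\ge\kappa\|y\|^2$ and $\|M(\xi)\|\le C$ with $\kappa<C$, then Assumptions 1 and 4 hold with $\gamma=\kappa/C^2$ and $\rho=\kappa/C$.

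The next lemma is a higher integrability estimate in the spirit of Meyers [15]. Weighting by powers of a running sum of squares is a classical device for martingale inequalities [8]. The quantity $|1-2/p|$ also governs $L^p$-dissipativity of elliptic operators [6]. Part (ii) is the endpoint estimate that yields the exact exponent $\rho$.

**Lemma 3** *Let Assumptions 1 and 4 hold, let $(D,e)$ be an error pair, $z=D_{<T}$ and $1<p<\infty$. With constants depending only on $C,\kappa,\gamma,\rho,p$:*

*(i) if $|1-2/p|<\rho$, then $\|z\|_p\lesssim\|e\|_p$;*

*(ii) if $|1-2/p|=\rho$, then $[z]_p^p\lesssim\mathbb E[\|e\|\|z\|^{p-1}]$.*

*Proof* The first step in the proof of Lemma 2 involves no averaging. It gives $G=G^{T-1}$ with $\|I-\gamma G\|\le\sigma$ and, pointwise,

$$
\|e^{T-1}\|\lesssim\|e\|,\qquad \|D\|\lesssim\|z\|+\|e\|. \tag{7}
$$

Let $g_t\ge0$ be bounded adapted scalars and $V=(g_tz_t)_{t<T}$. Multiplying (4) by the weights, summing and taking expectations, we obtain

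$$
\mathbb E\langle Gz,V\rangle\lesssim\mathbb E[\|e\|\|V\|]. \tag{8}
$$

*Step 1: an auxiliary function.* Put $k=|1-2/p|\le\rho$. Let $U$ be the $(p/2-1)$th power of a uniform random variable on $(0,1)$. For $b>0$ define

$$
\mu_i(b)=\mathbb E[\min\{U,b\}^i],\qquad \chi(b)=\rho\mu_1(b)-\sigma\sqrt{\mu_2(b)-\mu_1(b)^2}.
$$

For almost every $b$,

$$
(\mu_2/\mu_1^2)'=2\Pr(U>b)\,(b\mu_1-\mu_2)/\mu_1^3\ge0 .
$$

Since $\mathbb EU=2/p$ and $\mathbb EU^2=1/(p-1)$, the ratio $\mu_2/\mu_1^2$ increases to $1/(1-k^2)$. Therefore

$$
\mu_2\le\frac{\mu_1^2}{1-k^2},\qquad \chi\ge\Big(\rho-\frac{\sigma k}{\sqrt{1-k^2}}\Big)\mu_1\ge0. \tag{9}
$$

The factor in parentheses is positive if $k<\rho$. If $k=\rho$, the continuous function $\chi$ is still positive on $(0,1)$. For $p>2$ this holds because the derivative above is positive on $(0,1)$. For $p<2$ we have $U>1$, so $\chi(b)=\rho b$ there.

*Step 2: the weights.* Fix $\Gamma>0$. Put $Z=\|z\|$, $a_1=0$ and $a_t=\sum_{j\le t}\|z_j\|^2$. Let $g_t$ be the mean of $a\mapsto\min\{a^{p/2-1},\Gamma\}$ over $[a_{t-1},a_t]$, with $g_t=0$ if the interval is a point. These weights are bounded and adapted.

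On $\{Z>0\}$ put $b=\Gamma Z^{2-p}$. Rescaling $[0,Z^2]$ to $[0,1]$, and using Jensen's inequality on each interval, gives

$$
\langle V,z\rangle=\mu_1(b)Z^p,\qquad \|V\|^2\le\mu_2(b)Z^{2p-2}.
$$

So the component of $V$ orthogonal to $z$ has norm at most $Z^{p-1}\sqrt{\mu_2(b)-\mu_1(b)^2}$. By (6), the component of $Gz$ orthogonal to $z$ has norm at most $\sigma\|Gz\|$. Hence

$$
\langle Gz,V\rangle\ge\|Gz\|Z^{p-1}\chi(b)\ge\frac{1-\sigma}{\gamma}Z^p\chi(b).
$$

With (8) and (9), and with integrands set to zero on $\{Z=0\}$, we get, uniformly in $\Gamma$,

$$
\mathbb E[\chi(b)Z^p]\lesssim\mathbb E[\mu_1(b)\|e\|Z^{p-1}]. \tag{10}
$$

*Step 3: proof of (i).* By (9) we may replace $\chi$ by $\mu_1$ in (10). The left-hand side is then finite, since $\mu_1(b)Z^p\le\Gamma Z^2$. Hölder's inequality with weight $\mu_1(b)\le2/p$ gives $\mathbb E[\mu_1(b)Z^p]\lesssim\|e\|_p^p$. As $\Gamma\to\infty$, $\mu_1(b)$ increases to $2/p$, and (i) follows.

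*Step 4: proof of (ii).* Given $\lambda>0$, choose $\Gamma$ so that $b\in[2^{-1-|p-2|},1/2]$ whenever $\lambda<Z\le2\lambda$. On this interval $\chi$ has a positive minimum, and $\chi\ge0$ everywhere. So (10) gives

$$
\Pr(\lambda<Z\le2\lambda)\lesssim\lambda^{-p}\,\mathbb E[\|e\|Z^{p-1}].
$$

Summing over $\lambda,2\lambda,4\lambda,\dots$ proves (ii). □

We now treat two settings together.

* **Setting A.** Assumptions 1 and 2 hold and $\theta=\beta$. Constants depend only on $C,\alpha,r,R$ and the constant of Lemma 2.
* **Setting B.** Assumptions 1, 2 and 4 hold, $\beta\ne\rho$ and $\theta=\min\{\beta,\rho\}$. Constants depend only on $C,\kappa,\gamma,\rho,\alpha,r,R$.

In both settings, define $p\in(2,p_0]$ by $\theta=1-2/p$.

**Lemma 4** *In either setting, let $(D,e)$ be an error pair. Let $X,Y\ge0$ and $0\le h\le1$ be random variables, and put $\eta=\mathbb Eh$. Then:*

*(i) $[D]_p\lesssim\|e\|_{p_0}$;*

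*(ii) $\mathbb E[hXY]\lesssim[X]_p[Y]_p\,\eta^\theta$;*

*(iii) if $\|e\|\le hX$, then $\|D\|_{p_0'}\lesssim[X]_p\,\eta^\theta$.*

*Proof* Part (ii) is trivial for $p=\infty$. For finite $p$ it follows from the Cauchy–Schwarz inequality and

$$
\mathbb E[hX^2]\le\int_0^\infty2\lambda\min\{\eta,([X]_p/\lambda)^p\}\,d\lambda=\frac p{p-2}[X]_p^2\,\eta^\theta .
$$

Taking the supremum in (ii) over $\|Y\|_p\le1$ gives

$$
\|hX\|_{p'}\lesssim[X]_p\,\eta^\theta. \tag{11}
$$

Suppose that $\theta=\beta$, so $p=p_0$. Then $\|D\|_k\lesssim\|e\|_k$ for $k=p$ and $k=p'$. In Setting A this is Lemma 2. In Setting B it follows from Lemma 3(i) and (7), since $|1-2/k|=\beta<\rho$. This proves (i), and with (11) it proves (iii).

There remains Setting B with $\theta=\rho<\beta$, so that $p<p_0$. By (7) and (11), it suffices to estimate $z=D_{<T}$. The number $k=\max\{2,(p-1)p_0'\}$ lies in $[2,p)$. The two parts of Lemma 3 therefore give

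$$
[z]_p^p\lesssim\|e\|_{p_0}\|z\|_k^{p-1}\lesssim\|e\|_{p_0}^p,
$$

which is (i). Since $|1-2/p'|=\rho$, Lemma 3(ii) also applies with exponent $p'$. Using (ii) and the identity $\big[\|z\|^{p'-1}\big]_p=[z]_{p'}^{p'-1}$, we obtain

$$
[z]_{p'}^{p'}\lesssim\mathbb E[hX\|z\|^{p'-1}]\lesssim[X]_p\,[z]_{p'}^{p'-1}\,\eta^\theta .
$$

Here $[z]_{p'}\le\|z\|_2<\infty$, so $[z]_{p'}\lesssim[X]_p\eta^\theta$. As $p_0'<p'$, (iii) follows. □

For natural filtrations, total variation controls its bicausal version up to a factor linear in $T$, and this is sharp [1]. To avoid that factor, we join $P$ to $Q$ by a chain of mixtures.

**Proposition 3** *In either setting, let $P,Q\in\mathcal Q$ and $\delta=\mathbb D_{TV}(P,Q)$. Then*

$$
\sup_{x\in[l,u]}\|\Phi_P(x)-\Phi_Q(x)\|\le L\delta^\theta. \tag{12}
$$

*Under Assumption 3, the same holds with $\delta=\mathbb D_N(P,Q)$.*

*Proof* Fix $x$, omit it from the notation, and put $c=Nx+q_2$. Lemma 4(i), applied to $(y^{P'},c)$, gives

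$$
\big[w+\|y^{P'}\|\big]_p\lesssim1\quad\text{under every }P'\in\mathcal Q. \tag{13}
$$

*Step 1: neighbouring mixtures.* For $j\ge1$, let

$$
P_j=(1-2^{-j})P+2^{-j}Q,\quad y^j=y^{P_j},\quad F^j=(My^j+c)_{<T},\quad X_j=w+\|y^j\| .
$$

Then $\|F^j\|\lesssim X_j$. Since $P_{j+1}-P_j=2^{-j-1}(P-Q)$ and $P+Q\le2^jP_j$, we can write

$$
dP_{j+1}=(1+\varphi)\,dP_j,\qquad |\varphi|\le\tfrac12,\qquad \mathbb E_{P_j}|\varphi|=2^{-j-1}\delta .
$$

By Bayes' formula, $\mathbb E^t_{P_j}[(1+\varphi)F^{j+1}_t]$ is a positive scalar multiple of $\mathbb E^t_{P_{j+1}}[F_t^{j+1}]$. Thus $y^{j+1}$ solves the recourse problem under $P_j$ with $c$ replaced by $c+e$, where $e=(\varphi F^{j+1},0)$. So $(y^{j+1}-y^j,e)$ is an error pair under $P_j$, and $\|e\|\lesssim|\varphi|X_{j+1}$.

As $P_j\le2P_{j+1}$, (13) gives $[X_{j+1}]_p\lesssim1$ under $P_j$. Lemma 4(iii) yields

$$
\|y^{j+1}-y^j\|_{L^{p_0'}(P_j)}\lesssim(2^{-j}\delta)^\theta. \tag{14}
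$$

By Hölder's inequality and Lemma 4(ii),

$$
\begin{aligned}
\|\mathbb E_{P_{j+1}}[By^{j+1}]-\mathbb E_{P_j}[By^j]\|
&\lesssim\mathbb E_{P_j}[w\|y^{j+1}-y^j\|]+\mathbb E_{P_j}[|\varphi|X_{j+1}^2]\\
&\lesssim(2^{-j}\delta)^\theta .
\end{aligned}\tag{15}
$$

*Step 2: the limit.* We have $P\le2P_j$. By (14), $y^j$ converges in $L^{p_0'}(P)$ and $P$-a.s. to an adapted $y\ge0$. By (13) and Fatou's lemma, $y\in L^2(P)$. The stage $T$ condition passes to the pointwise limit.

The density of $2^{-j}Q$ with respect to $P_j$ lies in $[0,1]$ and has mean $2^{-j}$. Lemma 4(ii) therefore gives

$$
2^{-j}\,\mathbb E_Q[X_j^2]\lesssim2^{-j\theta}\to0. \tag{16}
$$

Let $i$ be a coordinate of a stage $t<T$, and let $g\ge0$ be bounded and $\mathcal F_t$-measurable. Then

$$
\mathbb E_{P_j}[gF^j_i]\ge0,\qquad \mathbb E_{P_j}[\min\{y^j_i,1\}F^j_i]=0 .
$$

By (16) and $X_j\ge1$, the contributions of $Q$ to these expectations tend to zero. Also $F^j\to F:=(My+c)_{<T}$ in $L^1(P)$. Hence $\mathbb E_P[gF_i]\ge0$ and $\mathbb E_P[\min\{y_i,1\}F_i]=0$. These relations say that $0\le y_i\perp\mathbb E_P^tF_i\ge0$, so $y=y^P$ by uniqueness.

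Hölder's inequality and (16) also give $\mathbb E_{P_j}[By^j]\to\mathbb E_P[By^P]$. Summing (15), we get $\|\Phi_P(x)-\Phi_{P_1}(x)\|\lesssim\delta^\theta$. Exchanging $P$ and $Q$ leaves $P_1$ unchanged, so (12) follows.

*Step 3: the nested distance.* Let $\pi$ be bicausal. Work on $(\Xi\times\Xi,\pi)$ with $\mathcal G_t=\mathcal F_t\otimes\mathcal F_t$, and put $y=y^P(\xi)$ and $y'=y^Q(\xi')$. By Definition 1, each satisfies its own complementarity conditions with respect to $(\mathcal G_t)$. Hence, for the matrix $M(\xi)$,

$$
D=y'-y,\qquad e=(M(\xi')-M(\xi))y'+c(\xi')-c(\xi)
$$

form an error pair. Put $X=w(\xi)+w(\xi')+\|y'\|$. Then $\|e\|\lesssim d_1X$ by Assumption 3, and $[X]_p\lesssim1$ by (13). Lemma 4 gives

$$
\|\mathbb E_\pi[B(\xi')y'-B(\xi)y]\|\lesssim\|w(\xi)\|_{p_0}\|D\|_{p_0'}+\mathbb E_\pi[d_1X^2]\lesssim(\mathbb E_\pi d_1)^\theta .
$$

Take the infimum over $\pi$. □

**Theorem 1** *Let $T\ge2$ and let Assumptions 1 and 2 hold. There is $L>0$ such that, for all $P,Q\in\mathcal Q$,*

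$$
\emptyset\ne S(Q)\subseteq S(P)+\psi_P^{-1}\big(L^2\,\mathbb D_{TV}(P,Q)^{2\beta}\big)\,\mathbb B .
$$

*Under Assumption 3, $\mathbb D_{TV}$ may be replaced by $\mathbb D_N$. For $T=2$, $L$ depends only on $C,\kappa,\alpha,r,R$.*

*Proof* Nonemptiness is Proposition 1. Let $x\in S(Q)$, so that $x=\operatorname{mid}\{l,u,x-\Phi_Q(x)\}$. The projection is nonexpansive, so (12) in Setting A gives

$$
\psi_P(d(x,S(P)))\le f_P(x)\le\|\Phi_P(x)-\Phi_Q(x)\|^2\le L^2\delta^{2\beta}.
$$

As in [11,18], the inclusion follows from the definition of $\psi_P^{-1}$. □

**Remark 3** Let $T=2$. Under the hypotheses of [11, Theorem 1], the data and the inverses $M^{[J]}$ are bounded. We may then take $\alpha=0$, and obtain $\mathbb D_{TV}^2$ in place of $\mathbb D_{TV}$. In [11, Theorem 2], the Fortet–Mourier smallness condition bounds the moment of $Q$ of order $r=2\alpha+1$. We then obtain $\mathbb D_{TV}^{2/(2\alpha+1)}$ in place of $\mathbb D_{TV}^{1/(2\alpha+1)}$. Since $\mathbb D_{TV}\le2$, both cases of (2) follow from Theorem 1.

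**Theorem 2** *Let Assumptions 1, 2 and 4 hold. Put $\theta=\min\{\beta,\rho\}$ if $\beta\neq\rho$, and take any $\theta\in(0,\rho)$ if $\beta=\rho$. Then, for all $P,Q\in\mathcal Q$,*

$$
S(Q)\subseteq S(P)+\psi_P^{-1}\big(L^2\,\mathbb D_{TV}(P,Q)^{2\theta}\big)\,\mathbb B .
$$

*The constant $L$ depends only on $C,\kappa,\gamma,\rho,\alpha,r,R,\theta$. In particular, it is independent of $T$, the dimensions and the filtration. Under Assumption 3, $\mathbb D_{TV}$ may be replaced by $\mathbb D_N$.*

*Proof* If $\beta\ne\rho$, repeat the last proof with (12) in Setting B. If $\beta=\rho$, first lower $r$ until $1-2\alpha/r=\theta$. The new moment is at most $1+C$. □

The bounds in our assumptions refer to Euclidean norms over the whole horizon. Under a monotonicity condition on the full system, the growth function can be removed.

**Corollary 1** *In Theorem 1 (with $\theta=\beta$) or Theorem 2, suppose also that for some $\kappa_0>0$ and all $x,y,\xi$,*

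$$
\langle x,Ax+B(\xi)y\rangle+\langle y,N(\xi)x+M(\xi)y\rangle\ge\kappa_0\|x\|^2 .
$$

*Then $S(P)=\{x^P\}$ for each $P\in\mathcal Q$, and $\|x^P-x^Q\|\le L\delta^\theta/\kappa_0$, where $\delta$ is the distance used in that theorem.*

*Proof* Put $d=x-x'$ and $D=y^P(x)-y^P(x')$, so that $(D,Nd)$ is an error pair. In $\langle D,MD+Nd\rangle$, the stage $T$ term is nonpositive and the other terms have nonpositive expectations. Hence $\langle d,\Phi_P(x)-\Phi_P(x')\rangle\ge\kappa_0\|d\|^2$. If $x\in S(P)$ and $x'\in S(Q)$, then also $\langle d,\Phi_P(x)-\Phi_Q(x')\rangle\le0$. Subtract and apply (12). The case $Q=P$ gives uniqueness. □

## 3 Optimality of the exponents

In both examples below, $n=1$, $A=1$, $N=0$ and $q_1=0$. Moreover $\Phi_P(x)=x-x^P$ with $x^P\in[l,u]$, and likewise for $Q$. Thus $S(P)=\{x^P\}$ and $\psi_P^{-1}(a)\le\sqrt a$. An inclusion as in Theorems 1 and 2 with exponent $2\theta$ then implies $|x^P-x^Q|\le L\delta^\theta$.

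**Proposition 4** *The exponent $\beta$ cannot be increased for either distance, even when $T=2$.*

*Proof* Let $\Xi=\{0\}\cup[1,\infty)$, $[l,u]=[0,1]$, $M=1$ and $B=q_2=-b$, where $b(0)=0$ and $b(\xi)=\xi^\alpha$ for $\xi\ge1$. Assumptions 1–3 hold with $C=1+\alpha$, and the recourse is $y=b$.

Let $P$ be the unit mass at $0$. Obtain $Q$ by moving mass $\eta\in(0,1)$ to the point $\eta^{-1/r}$, or to the point $1$ if $\alpha=0$. Then $P,Q\in\mathcal Q$ and $\mathbb D_{TV}=2\mathbb D_N=2\eta$, while $x^P=0$ and $x^Q=\mathbb E_Qb^2=\eta^\beta$. □

The second example uses a self-similar tree, analogous to the staircase constructions of elliptic regularity theory [20].

**Theorem 3** *Fix $\rho\in(0,1)$. There are problems (1) on finite trees, with symmetric $M(\xi)$ and a common box, that satisfy Assumptions 1–4 with $\alpha=0$, $\gamma=\kappa=1$ and $C=2$, and have the following properties. In each problem, $\mathbb D_N(P,Q)\le\delta:=\mathbb D_{TV}(P,Q)$ and $\delta>0$.*

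*(i) Along one sequence of problems, $\delta\to0$ and $|x^P-x^Q|\gtrsim\delta^\rho$.*

*(ii) For each $\lambda\in(1,1/\rho)$ and all large $T$, there is a $T$-stage problem with $|x^P-x^Q|\gtrsim\lambda^{2T}\delta$.*

*The implied constants depend only on $\rho$. Thus $\rho$ cannot be increased in Theorem 2, and the constant in Theorem 1 can grow exponentially with $T$.*

*Proof* Fix an integer $K\ge2$ and $\lambda\in(1,1/\rho)$. Put

$$
\omega=\frac{1-\rho\lambda}{\lambda(\lambda-\rho)}\in(0,1),\qquad c=\frac{1-\omega^2\lambda^2}{1-\omega},\qquad \nu=\frac{1-\lambda^{-2}}{1-\omega}.
$$

Direct calculation gives

$$
c=1+\rho\lambda\omega>1,\qquad \nu=1-\rho/\lambda,\qquad c\nu=\sigma^2. \tag{17}
$$

*The tree.* Scenarios are labelled by $\tau\in\{0,\dots,K\}$ and embedded as $\xi=(\mathbf 1_{\{\tau\ge i\}})_{i=1}^K$. Let $P(\tau\ge i)=\omega^i$. Take $T=K+3$, with one variable per stage. For $0\le i\le K$, write $z_i=y_{i+2}$ and let $\mathcal F_{i+2}$ be generated by $\min\{\tau,i\}$. In particular, $z_0$ is deterministic. The last stage is a dummy: $M_{TT}=1$ and all its other data vanish.

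*The matrices.* Put $\zeta_0=1$ and $\zeta_i=(\lambda^{2i}-\lambda^{2i-2})^{1/2}$ for $i\ge1$. For scenario $j$, let $z^j=(\zeta_0,\dots,\zeta_j,0,\dots,0)$ and

$$
b^j_i=\begin{cases}c_j(\omega\lambda^2)^{j-i}\zeta_i,&1\le i\le j,\\0,&\text{otherwise,}\end{cases}
$$

where $c_j=c$ for $j<K$ and $c_K=1$. Summing geometric series and using (17), we find

$$
\|z^j\|^2=\lambda^{2j},\qquad \|b^j\|^2\le\frac{c^2(1-\lambda^{-2})}{1-\omega^2\lambda^2}\lambda^{2j}=\sigma^2\lambda^{2j},\qquad
\langle b^j,z^j\rangle=c_j\nu(1-\omega^j)\lambda^{2j}. \tag{18}
$$

Let $G^0=I$. For $j\ge1$, let $G^j=I-(\|b^j\|/\|z^j\|)H^j$, where $H^j$ is a symmetric orthogonal matrix taking the direction of $z^j$ to that of $b^j$. Then $G^j$ is symmetric, $\|I-G^j\|\le\sigma$ and $G^jz^j=z^j-b^j$.

Set $M_{<<}=G^\tau$, $q_2=-\mathbf e_0$ and $B=-\mathbf e_0^{\top}$, where $\mathbf e_0$ is the unit vector of the coordinate $z_0$. Take $[l,u]=[0,1/(1-\sigma)]$. Assumptions 1–4 hold; for Assumption 3, note that distinct scenarios are at distance at least $1$.

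Under any distribution, the recourse minimizes

$$
\mathcal J(z)=\mathbb E\langle G^\tau z,z\rangle-2z_0
$$

over adapted $z\ge0$. At the minimizer, complementarity gives $\mathbb E\langle G^\tau z,z\rangle=z_0$. Hence $\min\mathcal J=-z_0$ and $(1-\sigma)z_0^2\le z_0$. So $z_0$ lies in the box and equals the first stage solution.

*The solution under $P$.* The process $z^\tau$ is adapted and nonnegative. For $i\ge1$,

$$
\sum_{j=i}^KP(\tau=j)\,b^j_i=\omega^i\zeta_i\Big[\big(1-(\omega\lambda)^{2(K-i)}\big)+(\omega\lambda)^{2(K-i)}\Big]=P(\tau\ge i)\,\zeta_i .
$$

Thus the $i$th component of $G^\tau z^\tau$ has conditional mean zero on $\{\tau\ge i\}$. It vanishes on $\{\tau<i\}$, and the component with index $0$ equals $1$. Hence $z^\tau$ is the recourse under $P$, and $x^P=1$.

*The perturbation.* Let $Q$ be the law of $\tau'=\min\{\tau,K-1\}$, so that $\delta=2\omega^K$. The coupling $(\tau,\tau')$ is bicausal: for $i<K$ both coordinates reveal the same variable $\min\{\tau,i\}$, and for $i=K$ both are known. So $\mathbb D_N(P,Q)\le\omega^K$.

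Let $E_j=\langle G^jz^j,z^j\rangle$. By (17) and (18),

$$
E_K\ge\rho\lambda^{2K-1},\qquad E_{K-1}=(\rho^2+\sigma^2\omega^{K-1})\lambda^{2K-2}.
$$

Using $z^\tau$ as a trial point under $Q$ gives $-x^Q\le-x^P-\omega^K(E_K-E_{K-1})$. Therefore

$$
x^Q-x^P\ge\omega^K\lambda^{2K-2}\,(\rho-\rho^2-\omega^{K-1}). \tag{19}
$$

For fixed $\lambda$ and large $K$, this proves (ii).

For (i), take $\lambda=\exp(K^{-1/2})$ with $K$ large. Near $\lambda=1$, Taylor expansion gives

$$
\log\omega=-\frac{2}{1-\rho}\log\lambda+O(\log^2\lambda).
$$

So $\omega^K=\exp\big(-2\sqrt K/(1-\rho)+O(1)\big)\to0$, and $\lambda^{2K}=e^{2\sqrt K}$ is of exact order $(\omega^K)^{\rho-1}$. Substitution in (19) gives $x^Q-x^P\gtrsim\delta^\rho$. □

## 4 Concluding remarks

The total variation stability theorems of [11] extend to any number of stages under a recursive $\mathbb P$-matrix condition, with doubled and optimal exponents. For bounded data, the first stage operator is Lipschitz in the distribution for each fixed horizon. Under Assumption 4, its best Hölder exponent uniformly over all horizons is exactly $\rho$.

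Two questions remain. We do not know whether Theorem 2 holds with $\theta=\rho$ in the borderline case $\beta=\rho$. Our proofs also use that the constraints on $y$ are separate across stages, so feasible sets that couple different stages would need another argument.
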